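\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\V}{\mathbb V}
\newcommand{\HH}{\mathbb H}
\newcommand{\LL}{\mathbb L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathbf i}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{\bf Set Values of Polynomial Nonzero Sum Games:\\ Singleton Hamiltonians and Uncomputable Convex Bodies}
\author{Claude}
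\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The set value of a nonzero sum stochastic differential game with drift controls can be described through its set valued Hamiltonian, which involves only static games. We ask how complicated the set value can be when the horizon is finite and the data are polynomials in time and the actions, with rational coefficients. We show that a compact subset of $\R^n$ with nonempty interior is the projection of such a set value onto $n$ of the players if and only if it is convex and can be approximated from outside by an algorithm. Every such set arises from a game in which each static game has a unique Nash equilibrium and the Hamiltonian is locally H\"older continuous in the gradient variable, with any prescribed exponent below one. For games of this kind with $26$ players, uniqueness of the Nash equilibrium is undecidable, and in one of them the values of $\e$-equilibria converge to the set value more slowly than every computable rate. If the data may also contain sines and cosines of the state, it is undecidable for two players whether the set value is a singleton.
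\end{abstract}

\noindent{\bf Keywords.} Nonzero sum games, set values, Hamiltonian, backward SDEs, computability

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 91A15, 60H10, 03D78, 14P10

\section{Introduction}

A nonzero sum game usually has many Nash equilibria, with different payoffs. Following the work of Abreu-Pearce-Stacchetti \cite{APS} and Sannikov \cite{San} on repeated games, Feinstein-Rudloff-Zhang \cite{FRZ} took as the value of a stochastic differential game the set $\V$ of all limits of payoffs of $\e$-equilibria. For games with drift controls, Qiao-Zhang \cite{QZ} described this set value through the set valued Hamiltonian $\HH$, which records the equilibrium payoffs of a finite dimensional family of static games.

Their description takes two forms. When $\HH$ is nonempty and continuous, $\V$ is a decreasing intersection of sets of BSDE values \cite[Theorem 3.3]{QZ}. It is thus approached from outside, and no rate is given. When $\HH$ has enough Lipschitz selectors, $\V$ is also approached from inside, and when $\HH$ is a Lipschitz singleton, $\V$ is a point \cite[Theorems 4.2 and 4.4]{QZ}. The appeal of these results is that $\HH$ is a far simpler object than $\V$. Our goal is to determine how much of this simplicity passes to $\V$ without the Lipschitz condition. So that no complexity is hidden in the data, we consider \emph{polynomial games}: the actions range over rational boxes, and the drift and running payoffs are polynomials in time and the actions with rational coefficients. Then $\HH$ is semialgebraic, and every first order question about it is decidable. We call a game \emph{determinate} if each of its static games has exactly one Nash equilibrium. In this case $\HH$ is a continuous singleton.

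Our first result is a classification (Theorem \ref{thm-main}). A compact set $K\subset\R^n$ with nonempty interior is the projection, onto the first $n$ players, of the set value of a polynomial game if and only if $K$ is convex and \emph{upper computable}, meaning that some algorithm produces compact semialgebraic sets decreasing to $K$. The game can be chosen determinate, with a number of players depending only on $n$, and so that every point of $K$ is attained by a true equilibrium. Its Hamiltonian can be chosen locally H\"older continuous in $z$ with any exponent $\gamma<1$, whereas $\gamma=1$ forces $\V$ to be a point. Thus, for these projections, convexity and approximability from outside are the only restrictions.

We next obtain a lower bound for the approximation in \cite[Theorem 3.3]{QZ}. We construct one determinate polynomial game with $26$ players in which the approximating sets, and also the sets of $\e$-equilibrium values, converge to $\V$ more slowly than every computable rate (Theorem \ref{thm-rate}). The corresponding sets for the static games converge at a polynomial rate, locally uniformly. In this game $\V$ is not the closure of any computable sequence, so no effective description from inside is possible under the assumptions of that theorem.

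We finally show that no algorithm decides whether a determinate polynomial game with $26$ players has a unique Nash equilibrium (Theorem \ref{thm-halt}). If the data may also contain sines and cosines of a nine dimensional state, then no algorithm decides whether a determinate game with two players has a singleton set value (Theorem \ref{thm-two}).

The construction starts from an elementary observation. The continuation values of two players, read as a complex number, can spiral into the origin at the terminal time, and this takes infinitely long on the natural clock of the spiral. We store the memory of a machine in the radii of several such spirals. The main difficulty is to control \emph{all} approximate equilibria, which are path dependent and can overwrite the memory. An energy estimate bounds the total amount of overwriting, and a recursive program then carries out the intended computation from any memory content.

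The closest earlier classification concerns finite static games. After the universality theorem of Datta \cite{Datta}, Levy \cite{Levy} and Vigeral-Viossat \cite{VV} realized nonempty compact semialgebraic sets as projections of sets of mixed equilibria, and \cite{VV} does the same for equilibrium payoffs. Theorem \ref{thm-main} is a dynamic counterpart and likewise uses additional players. Ummels-Wojtczak \cite{UW} proved that the existence of an exact equilibrium with constrained payoffs is undecidable for infinite horizon stochastic games on graphs. Uncomputability for learning dynamics is studied in Andrade-Frongillo-Piliouras \cite{AFP} and Hirota \cite{Hir}. We know of no earlier result of this type for stochastic differential games. Note that in discrete time, with a finite horizon and a unique equilibrium in every static game, backward induction leaves only one subgame perfect equilibrium.

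We also borrow from the theory of computation. The form of our classification is modelled on the theorem of Hochman-Meyerovitch \cite{HM} on entropies of shifts of finite type. Recursion as a protection against arbitrary initial configurations is due to Hooper \cite{Hooper}. See Jeandel \cite{Jea} for its relation to effectively closed sets, and Blondel-Bournez-Koiran-Tsitsiklis \cite{BBKT} for applications to stability. Our recursion follows the pattern of the machine of Cassaigne-Ollinger-Torres-Avil\'es \cite{COT}, combined with Bennett's method \cite{Ben} of undoing a computation. Stacks are encoded by real numbers as in Moore \cite{Moore}.

In \S\ref{sect-setting} we introduce the games. In \S\ref{sect-circled} we carry out the main construction, for sets invariant under complex rotations, and in \S\ref{sect-convex} we treat general convex bodies. The lower bound and the undecidability results are in \S\ref{sect-lower}. Two auxiliary propositions are proved in the Appendix.

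\section{Polynomial games and their set values}
\label{sect-setting}

We use the weak formulation of \cite{QZ}. Let $B$ be a standard Brownian motion on $(\Omega,\cF,\PP)$, and $\mathbb F=\mathbb F^B$. The horizon is $T=2$. Except in \S\ref{sect-two}, $B$ is one dimensional, the terminal payoff is zero, and the data do not depend on the state $X=B$.

Player $i=1,\dots,N$ chooses a progressively measurable process $\alpha^i$ with values in $A_i$, and $A:=A_1\times\dots\times A_N$. The data are $b:[0,2]\times A\to\R$ and $f:[0,2]\times A\to\R^N$. Let $\PP^\alpha$ be the Girsanov measure under which $B^\alpha:=B-\int_0^\cdot b(t,\alpha_t)dt$ is a Brownian motion, and set
\[
J_i(\alpha):=\E^{\PP^\alpha}\Big[\int_0^2f_i(t,\alpha_t)dt\Big],\qquad
\overline J_i(\alpha):=\sup_{\tilde\alpha^i}J_i(\alpha^{-i},\tilde\alpha^i).
\]
We write $\alpha\in\cE_\e$ if $\overline J_i(\alpha)\le J_i(\alpha)+\e$ for all $i$. The Nash equilibria are the elements of $\cE_0$, identified when they agree $dt\times d\PP$-a.e. The raw set value is $\V_0:=J(\cE_0)$, and the set value is
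\[
\V:=\bigcap_{\e>0}\V_\e,\qquad \V_\e:=\{y:|y-J(\alpha)|<\e\text{ for some }\alpha\in\cE_\e\}.
\]
For $(t,z)\in[0,2]\times\R^N$, the static game has payoff vector $h(t,z,a):=f(t,a)+b(t,a)z$. The sets $\HH_\e(t,z)$ and $\HH(t,z)$ are defined from it in the same way as $\V_\e$ and $\V$. Denote
\[
\Delta_i(t,z,a):=\sup_{\tilde a_i\in A_i}h_i(t,z,(a^{-i},\tilde a_i))-h_i(t,z,a),\qquad \Delta:=\sum_i\Delta_i .
\]

\begin{defn}
The game is \emph{polynomial} if each $A_i$ is a compact box with rational vertices and $b,f$ are polynomials with rational coefficients. It is \emph{determinate} if each static game has exactly one Nash equilibrium $a^*(t,z)\in A$.
\end{defn}

In a determinate polynomial game, compactness of $A$ implies that $a^*$ is continuous and that $\HH=\{H\}$, where $H(t,z):=h(t,z,a^*(t,z))$. So the assumptions of \cite[Theorem 3.3]{QZ} hold. For $\eta\in\LL^2(\mathbb F;\R^N)$, let $(Y^\eta,Z^\eta)$ solve $dY=-\eta\,dt+Z\,dB$ with the terminal payoff as terminal value. That theorem states that
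\begin{equation}
\label{QZ}
\V=\bigcap_{\e>0}\widetilde\V_\e,\qquad
\widetilde\V_\e:=\Big\{Y_0^\eta:\ \E\int_0^2|\eta_t-H(t,Z^\eta_t)|^{3/2}dt\le\e\Big\}.
\end{equation}

For $y\in\R^N$, $Z\in\LL^2(\mathbb F;\R^N)$ and a control $\alpha$, introduce the forward process
\[
Y^{y,Z,\alpha}_t:=y-\int_0^th(s,Z_s,\alpha_s)ds+\int_0^tZ_sdB_s .
\]
Exactly one pair $(y,Z)=(J(\alpha),Z^\alpha)$ gives terminal value zero, and we call the resulting process $Y^\alpha$. The processes $Y^\alpha$ are bounded and the $Z^\alpha$ are bounded in $\LL^2$, uniformly in $\alpha$. Recall that $\overline J_i(\alpha)$ is the initial value of the BSDE with generator $h_i+\Delta_i$, see \cite[Remark 2.4]{QZ}. The usual linearization gives, for $Y=Y^{y,Z,\alpha}$,
\begin{equation}
\label{lin}
J_i(\alpha)-y_i=-\E^{\PP^\alpha}[Y^i_2],\qquad
\overline J_i(\alpha)-y_i=\E^{\mathbb Q_i}\Big[\int_0^2\Delta_i(t,Z_t,\alpha_t)dt-Y_2^i\Big],
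\end{equation}
where $\mathbb Q_i$ is a Girsanov measure whose drift is bounded by $\|b\|_\infty$.

\begin{lem}
\label{lem-regret}
Consider a polynomial game.

\noindent(i) If $\alpha\in\cE_\e$, $\e\ge0$, then $\E^{\mathbb Q}\int_0^2\Delta(t,Z^\alpha_t,\alpha_t)dt\le C\sqrt\e$ for $\mathbb Q=\PP$ and $\mathbb Q=\PP^\alpha$.

\noindent(ii) If $(Z^j)$ is bounded in $\LL^2$ and $\E\big[|Y_2^{y,Z^j,\alpha^j}|+\int_0^2\Delta(t,Z^j_t,\alpha^j_t)dt\big]\to0$, then $y\in\V$.
\end{lem}

\begin{proof}
The densities $D$ of $\mathbb Q$ and $D_i$ of $\mathbb Q_i$ have uniformly bounded moments of every real order. In (i), the variable $I:=\int_0^2\Delta_idt$ is bounded in $\LL^2$, and $\E[D_iI]\le\e$ by \eqref{lin}. Hence $\E[DI]\le\E[D_iI]^{1/2}\E[D^2D_i^{-1}I]^{1/2}\le C\sqrt\e$. In (ii), both terms under the expectation are bounded in $\LL^2$, so they tend to zero in $\LL^{3/2}$. By \eqref{lin}, $J(\alpha^j)$ and $\overline J(\alpha^j)$ both tend to $y$.
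\end{proof}

Throughout, \emph{semialgebraic} means defined by a Boolean combination of polynomial inequalities with rational coefficients. By Tarski's theorem \cite{Tarski}, a set defined from such inequalities by a first order formula is semialgebraic, a description of it can be computed, and first order sentences are decidable.

\begin{defn}
A compact set $K\subset\R^n$, possibly empty, is \emph{upper computable} if some algorithm outputs compact semialgebraic sets $K_1\supset K_2\supset\cdots$ with $K=\bigcap_jK_j$.
\end{defn}

These are the effectively closed compact sets of computable analysis. They include all convex bodies with a computable support function. They also include $[0,\rho]$ whenever $\rho$ is the limit of a computable decreasing sequence of positive rationals, although such a $\rho$ need not be computable.

The proofs of the next two results are postponed to the Appendix.

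\begin{prop}
\label{prop-nec}
The set value of a polynomial game is convex and upper computable.
\end{prop}

\begin{prop}
\label{prop-real}
Let $N\ge2$, and let $G:[0,2]\times\R^N\to\R^N$ be continuous and semialgebraic with compact support. From $G$ one can compute a determinate polynomial game with $N$ players such that
\[
f(t,a^*(t,z))=G(t,z),\qquad b(t,a^*(t,z))=\beta(z),
\]
for a bounded Lipschitz function $\beta$. In particular $H(t,z)=G(t,z)+\beta(z)z$.
\end{prop}

We call it \emph{the game of $G$}. By \eqref{lin}, if $Z$ is bounded and
\begin{equation}
\label{exact}
dY_t=-G(t,Z_t)dt+Z_t\,d\tilde B_t,\qquad d\tilde B_t:=dB_t-\beta(Z_t)dt,\qquad Y_2=0,
\end{equation}
then $a^*(t,Z_t)$ is a Nash equilibrium with payoff $Y_0$. The next lemma is an approximate converse.

\begin{lem}
\label{lem-approx}
In the game of $G$, let $\alpha^\e\in\cE_\e$, and write $\E^\e$ for the expectation under $\PP^{\alpha^\e}$. Define $(Y^\e,Z^\e)$ by
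\[
Y^\e_t=\int_t^2G(s,Z^{\alpha^\e}_s)ds-\int_t^2Z^\e_s\,dB^{\alpha^\e}_s.
\]
Then $|Y^\e_0-J(\alpha^\e)|+\E^\e\int_0^2|G(t,Z^{\alpha^\e}_t)-G(t,Z^\e_t)|dt\to0$ as $\e\to0$. If $\alpha^\e=\alpha\in\cE_0$, then $\alpha_t=a^*(t,Z^\alpha_t)$ and $Y^\e=Y^\alpha$.
\end{lem}

\begin{proof}
By compactness, $f(t,a)-G(t,z)\to0$ as $\Delta(t,z,a)\to0$, uniformly for bounded $z$. Since $dY^\alpha=-f\,dt+Z^\alpha dB^\alpha$, the quantity $\E^\e\int_0^2|Z^{\alpha^\e}_t|^2dt$ is bounded. As $f$ and $G$ are bounded, Lemma \ref{lem-regret}(i) gives $\E^\e\int_0^2|f(t,\alpha^\e_t)-G(t,Z^{\alpha^\e}_t)|^2dt\to0$. By the It\^o isometry, $|Y^\e_0-J(\alpha^\e)|^2+\E^\e\int_0^2|Z^\e_t-Z^{\alpha^\e}_t|^2dt\to0$, and the first claim follows from the uniform continuity of $G$. The second is Lemma \ref{lem-regret}(i) with $\e=0$.
\end{proof}

\section{The case with circled sets}
\label{sect-circled}

Fix $\gamma\in(0,1)$ and an integer $\nu\ge\max\{2,1/(1-\gamma)\}$. For $t\in[1,2)$ set
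\[
r(t):=\big(t(2-t)\big)^\nu,\qquad L(t):=\Big(\frac{4\nu(t-1)}{t(2-t)}\Big)^{1/2},\qquad \tau(t):=-2\log r(t).
\]
Then $r(1)=1$, $\dot r=-\frac12L^2r$ and $\dot\tau=L^2$, so $\tau$ maps $[1,2)$ onto $[0,\infty)$.

To explain the idea, let $\ii:=\sqrt{-1}$ and $Y_t:=r(t)\exp(\ii\int_1^tL\,dB)$. Then $dY=\ii LZ\,dt+Z\,dB$ with $Z=\ii LY$, and $Y_2=0$. The generator $-\ii Lz$ is used only for $|z|=Lr$, where it tends to zero as $t\to2$, so it can be cut off to become continuous. Tangential motions with deterministic modulus also appear in Fernholz-Karatzas-Ruf \cite{FKR}. We shall couple several such rotations so that their radii run a program.

Let $P=\bigcap_jP_j\subset\CC^m$ be upper computable, with all $P_j$ in the ball of integer radius $R_0$. Let $\widehat P$ be the convex hull of $\{e^{\ii\phi}p:\phi\in\R,\ p\in P\}$, and write $\la v,p\ra:=\sum_lv_lp_l$. If $P\ne\emptyset$, then by separation
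\begin{equation}
\label{hull}
\widehat P=\{p:|\la v,p\ra|\le\|v\|_P\text{ for all }v\in\CC^m\},\qquad \|v\|_P:=\max_{p\in P}|\la v,p\ra|.
\end{equation}

\begin{defn}
Let $k:=2m+6$. A \emph{memory} is a point $\xi\in[-1,1]^k$, whose last $2m+1$ coordinates are read as $(v_0,v)\in\R\times\CC^m$. A \emph{program} is a finite directed graph in which each edge $e$ carries a map $F_e:\R^k\to\R^k$, acting on each coordinate by a rational affine function with slope in $(0,\frac12]\cup[1,\infty)$. Some edges with $F_e=\mathrm{id}$ are marked as \emph{tests}. A \emph{run} is a path $e_0,e_1,\dots$ together with memories $\xi_0,\xi_1,\dots$ such that $\xi_{j+1}=F_{e_j}(\xi_j)$. It \emph{accepts} $p\in\CC^m$ if $|\la v,p\ra|\le v_0$ at each of its tests.
\end{defn}

We emphasize that a run may start at any node and with any memory. The following result is proved in \S\ref{sect-program}.

\begin{prop}
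\label{prop-program}
From the algorithm for $(P_j)$ one can compute a program such that:

\noindent(i) every $p$ accepted by an infinite run belongs to $\widehat P$;

\noindent(ii) there is an infinite run, called \emph{canonical}, whose first $j$ edges accept every $p\in\widehat{P_j}$, for all $j$;

\noindent(iii) the graph has no loops, any two nodes are joined by at most one edge, and each node meets at most three edges.
\end{prop}

We now turn this program into a generator. Place the nodes at distinct integer points $(j,j^2,j^3)\in\R^3$, so that any four are affinely independent. For an edge $e$ from $\sigma$ to $\sigma'$, let $D_e$ be the set of memories $\xi$ such that $F_e(\xi)$ is a memory. For $\xi\in D_e$ and $\lambda\in[0,4]$, set
\[
q_e(\lambda,\xi):=\iota\big((1-\lambda)(\sigma,\xi)+\lambda(\sigma',F_e(\xi))\big),\qquad
\iota(\zeta):=\Big(c+\zeta_1,\dots,c+\zeta_{k+3},\,c-\sum_l\zeta_l\Big).
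\]
The integer $c$ is chosen so large that all $k+4$ coordinates of every $q_e$ are at least $1$. Their sum is always $(k+4)c$. We have the following properties.
\begin{itemize}
\item[(a)] For $\lambda\in(0,1)$, the vector $q_e(\lambda,\xi)$ determines $(e,\lambda,\xi)$, in a locally Lipschitz way.
\item[(b)] For $\lambda\in[0,1]$, the vector $q_e(\lambda+3,\xi)$ determines $(e,\lambda,\xi)$, and $q_e(\lambda,\xi)$ is a Lipschitz function of it.
\end{itemize}
Indeed, the lines carrying two different edges can meet only at a common endpoint. So in both cases the first three coordinates determine $e$ and $\lambda$, and in (b) different edges give disjoint compact segments. If $F_e$ has slope $\kappa$ in the coordinate $\xi_l$, the corresponding coordinate of $q_e(\lambda,\cdot)$ has slope $1+\lambda(\kappa-1)$. This is positive for $\lambda\in[0,1]$, and has modulus at least $\frac12$ for $\lambda\in[3,4]$.

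Let $M:=m+k+4$ and $N:=2M=6m+20$, and identify $\R^N$ with $\CC^M$, listing real parts first. Write $w=(w',w'')\in\CC^m\times\CC^{k+4}$ and $Q(w):=(|w''_l|^2)_{l\le k+4}$. Let $\Gamma$ be the set of $w$ such that, for some $e$, $\lambda\in[0,1]$ and $\xi\in D_e$,
\[
|w'|\le R_0,\qquad Q(w)=q_e(\lambda+3,\xi),\qquad |\la v,w'\ra|\le v_0\ \text{ if $e$ is a test}.
\]
It is nonempty, compact and semialgebraic, and $|w|\ge2$ on $\Gamma$. For $w\in\Gamma$ define
\[
\Phi_l(w):=-\ii\sqrt{q_{e,l}(\lambda,\xi)}\;w''_l/|w''_l|,\qquad l\le k+4 .
\]
By (b), $\Phi$ is well defined and Lipschitz on $\Gamma$, and $|\Phi(w)|=|w''|$. Extend each real coordinate $\varphi$ of $\Phi$ by McShane's formula $\min_{\tilde w\in\Gamma}[\varphi(\tilde w)+C|w-\tilde w|]$, with an integer Lipschitz constant $C$, and project the resulting vector onto the ball of radius $|w''|$. We still call the result $\Phi$, and set
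\[
\Psi(w):=\chi(w)\big(-\ii w',\Phi(w)\big),\qquad \chi(w):=(1-d(w,\Gamma))^+ .
\]
Then $\Psi$ is Lipschitz, semialgebraic and compactly supported. Moreover,
\begin{equation}
\label{loss}
|w|^2-|\Psi(w)|^2\ \ge\ \min\{1,d(w,\Gamma)\}\,|w|^2\ \ge\ d^2(w,\Gamma\cup\{0\}),
\end{equation}
where we used that $|w|\ge1$ when $d(w,\Gamma)<1$. Finally define
\begin{equation}
\label{G}
G(t,z):=L^2r\,\Psi\Big(\frac z{Lr}\Big),\quad 1<t<2;\qquad G(1,\cdot):=G(2,\cdot):=0.
\end{equation}
Since $L^2r$ vanishes at both ends and $Lr$ is bounded, $G$ is continuous, semialgebraic and compactly supported. Its $\gamma$-H\"older constant in $z$ is at most $CL^{2-\gamma}r^{1-\gamma}$, which is bounded by the choice of $\nu$. By Tarski's theorem, all steps of the construction are effective.

Denote
\[
\cP:=\{0\}\cup\big(\widehat P\times\CC^{k+4}\big),\qquad S(w):=\big(w'(w')^*,Q(w)\big),\qquad C_0:=2\|\Psi\|_\infty .
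\]
The following deterministic lemma is proved in \S\ref{sect-path}.

\begin{lem}
\label{lem-path}
For every $\kappa>0$ there is an integer $\Lambda\ge1$ with the following property. Let $U:[0,\Lambda]\to\CC^M$ be continuous with $|U|\le C_0$, and let $\bar w:[0,\Lambda]\to\Gamma\cup\{0\}$ be measurable. If
\begin{equation}
\label{pseudo}
\int_0^\Lambda|U_s-\Psi(\bar w_s)|ds+\sup_{\tau\le\Lambda}\Big|S(U_\tau)-S(U_0)-\int_0^\tau\big[S(\bar w_s)-S(\Psi(\bar w_s))\big]ds\Big|\le\frac1\Lambda,
\end{equation}
then $d(U_0,\cP)\le\kappa$.
\end{lem}

We can now identify the continuation values at time $1$.

\begin{thm}
\label{thm-core}
Let $G$ be as in Proposition \ref{prop-real}, and given by \eqref{G} on $[1,2]$.

\noindent(i) There is $y''\in\CC^{k+4}$ such that, for every $\cF_1$-measurable $p$ with values in $\widehat P$, equation \eqref{exact} has a solution on $[1,2]$ with bounded $Z$ and $Y_1=(p,y'')$.

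\noindent(ii) In the setting of Lemma \ref{lem-approx}, $\displaystyle\lim_{\e\to0}\E^\e\big[d\big(Y^\e_t/r(t),\cP\big)\big]=0$ for every $t\in[1,2)$.
\end{thm}

\begin{proof}
(i) Let $(e_j,\xi_j)$ be the canonical run. For $j\le3\tau<j+1$ set
\[
q(\tau):=q_{e_j}(3\tau-j,\xi_j),\qquad \tilde q(\tau):=q_{e_j}(3\tau-j+3,\xi_j).
\]
Then $q$ is Lipschitz and $\dot q=\tilde q-q$. With $\tau=\tau(t)$ and $L_l:=L\sqrt{\tilde q_l/q_l}$, define
\begin{equation}
\label{spiral}
\begin{array}{lll}
Y'=r\,e^{\ii\phi_0}p,& Z'=\ii LY',& d\phi_0=L\,d\tilde B,\\[2pt]
Y''_l=r\sqrt{q_l}\,e^{\ii\phi_l},\quad& Z''_l=\ii L_lY''_l,\quad& d\phi_l=L_l\,d\tilde B,
\end{array}
\end{equation}
with all phases zero at time $1$. As $d\tilde B=dB-\beta(Z)dt$, this is an SDE for the phases whose coefficients are Lipschitz on each $[1,t]$, $t<2$. So it has a strong solution, and $Y''_1$ does not depend on $p$. By It\^o's formula the drift of $Y''_l$ relative to $\tilde B$ is
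\[
\frac{L^2}2\Big(-1+\frac{\tilde q_l-q_l}{q_l}-\frac{\tilde q_l}{q_l}\Big)Y''_l=-L^2Y''_l ,
\]
and similarly for $Y'$. Thus $dY=-L^2Y\,dt+Z\,d\tilde B$, $Y_2=0$, and $Z$ is bounded. Since the canonical run accepts $p$, the vector $w:=Z/(Lr)$ lies in $\Gamma$, and $\Psi(w)=Y/r$. That is, $G(t,Z)=L^2Y$.

\medskip
(ii) We proceed in three steps. Below, $o(1)$ refers to $\e\to0$ with all other parameters fixed.

{\bf Step 1.} We first derive the energy estimate. On the clock $\tau=\tau(t)$ set
\[
U_\tau:=\frac{Y^\e_t}{r},\qquad w_\tau:=\frac{Z^\e_t}{Lr},\qquad
\delta_\tau:=\frac{G(t,Z^{\alpha^\e}_t)-G(t,Z^\e_t)}{L^2r},\qquad W_\tau:=\int_1^tL\,dB^{\alpha^\e}.
\]
Then $W$ is a Brownian motion under $\PP^{\alpha^\e}$, and
\begin{equation}
\label{U}
dU=\big(\tfrac12U-\Psi(w)-\delta\big)d\tau+w\,dW .
\end{equation}
Since $\int_t^2L^2r\,ds=2r(t)$, we have $|U|\le C_0$. By Lemma \ref{lem-approx}, $\E^\e\int_0^{\bar\tau}|\delta|d\tau=o(1)$ for every $\bar\tau<\infty$. It\^o's formula gives, with the real inner product,
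\begin{equation}
\label{energy}
d|U|^2=\big(|U-\Psi(w)|^2+|w|^2-|\Psi(w)|^2-2U\cdot\delta\big)d\tau+2U\cdot w\,dW .
\end{equation}
Let $\bar w_\tau$ be a measurably chosen nearest point to $w_\tau$ in $\Gamma\cup\{0\}$, and set $\varrho:=|w-\bar w|+|U-\Psi(\bar w)|$. By \eqref{loss}, \eqref{energy} and the Lipschitz continuity of $\Psi$,
\begin{equation}
\label{budget}
\E^\e\int_0^{\bar\tau}\varrho^2d\tau\le C+o(1),\qquad\text{with $C$ independent of }\bar\tau .
\end{equation}

{\bf Step 2.} We next find a time at which $U$ is close to $\cP$. Let $S(\cdot,\cdot)$ be the symmetric real bilinear map with $S(w,w)=S(w)$. By \eqref{U},
\[
dS(U)=\big[S(U)-2S(U,\Psi(w)+\delta)+S(w)\big]d\tau+2S(U,w)\,dW .
\]
On $\Gamma$, the map $\Psi$ multiplies $w'$ by $-\ii$ and each $w''_l$ by an imaginary number. Hence $S(\Psi(\bar w),\bar w)=0$. As $U$ and $\bar w$ are bounded, it follows that
\begin{equation}
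\label{dS}
dS(U)=\big[S(\bar w)-S(\Psi(\bar w))+O(\varrho+\varrho^2+|\delta|)\big]d\tau+O(\varrho)\,dW .
\end{equation}

Fix $t\in[1,2)$ and $\kappa\in(0,1)$. Let $\tau_0:=\tau(t)$, let $\Lambda$ be given by Lemma \ref{lem-path}, and let $n_0$ be a large integer. Cut $[\tau_0,\tau_0+n_0\Lambda]$ into $n_0$ intervals of length $\Lambda$. By \eqref{budget}, for small $\e$ one of them, say $[\tau_\e,\tau_\e+\Lambda]$, satisfies $\E^\e\int_{\tau_\e}^{\tau_\e+\Lambda}\varrho^2d\tau\le C/n_0$. By \eqref{dS} and Doob's inequality, the left side of \eqref{pseudo} for $(U,\bar w)_{\tau_\e+\cdot}$ has expectation at most $C_\Lambda n_0^{-1/2}+o(1)$. Fixing $n_0$ large and using Markov's inequality, we get
\begin{equation}
\label{late}
\PP^{\alpha^\e}\big(d(U_{\tau_\e},\cP)>\kappa\big)\le\kappa\qquad\text{for all small }\e .
\end{equation}

{\bf Step 3.} We finally go back from $\tau_\e$ to $\tau_0$. If $P=\emptyset$, then $\cP=\{0\}$. By \eqref{energy} and \eqref{late}, $\E^\e|U_{\tau_0}|^2\le\E^\e|U_{\tau_\e}|^2+o(1)\le C\kappa+o(1)$. As $\kappa$ is arbitrary, this proves (ii).

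Now let $P\neq\emptyset$, so that $\cP=\widehat P\times\CC^{k+4}$, and fix $v\in\CC^m$. The first component of $\Psi(w)$ is $-\ii\chi(w)w'$. So the drift of $|\la v,U'\ra|^2$ is
\[
\big|\la v,U'+\ii\chi(w)w'\ra\big|^2+\big(1-\chi^2(w)\big)|\la v,w'\ra|^2+O(|\delta|)\ \ge\ -C_v|\delta| .
\]
Taking conditional expectations given $\cF_t$ and using \eqref{late},
\[
\E^\e\Big[\big(|\la v,U'_{\tau_0}\ra|^2-\|v\|_P^2\big)^+\Big]\le\E^\e\Big[\big(|\la v,U'_{\tau_\e}\ra|^2-\|v\|_P^2\big)^+\Big]+o(1)\le C_v\kappa+o(1).
\]
So the left side tends to zero. By \eqref{hull}, any compact set disjoint from $\widehat P$ is covered by finitely many sets $\{p:|\la v,p\ra|^2>\|v\|_P^2+1\}$. Since $U$ is bounded, (ii) follows.
\end{proof}

\begin{cor}
\label{cor-circled}
Extend \eqref{G} by zero to $[0,1]$, and consider the game of $G$. If $P\ne\emptyset$, then $\{y':y\in\V\}=\{y':y\in\V_0\}=\widehat P$. If $P=\emptyset$, then $\V=\{0\}$ and the game has exactly one Nash equilibrium.
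\end{cor}

\begin{proof}
We have $Y^\e_0=\E^\e[Y^\e_1]$, and $\cP$ is closed and convex. So $\V\subset\cP$ by Theorem \ref{thm-core}(ii) and Lemma \ref{lem-approx}. Extending the solutions in (i) by constants to $[0,1]$ gives $\widehat P\times\{y''\}\subset\V_0$. If $P=\emptyset$ and $\alpha\in\cE_0$, then (ii) gives $Y^\alpha=0$ on $[1,2]$, and hence on $[0,2]$. Thus $Z^\alpha=0$ and $\alpha_t=a^*(t,0)$. This control is an equilibrium because $G(t,0)=0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop-program}}
\label{sect-program}

{\bf Step 1.} We use the first five coordinates of the memory as stacks over a finite alphabet. To the letters assign increasing rational affine maps, with slopes at most $\frac12$, from $[-1,1]$ onto pairwise disjoint subintervals. To \emph{push} a letter is to apply its map, and to \emph{pop} it is to apply the inverse. A run can pop a letter only if the coordinate lies in the interval of that letter, and we then say that the letter is on top. In this way every number in $[-1,1]$ encodes a finite or infinite word. One checks the top letter by popping it and pushing it back.

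On the remaining coordinates $\zeta=(v_0,v)$ we use the \emph{loads} $\zeta\mapsto\frac12(\zeta+\zeta_0)$, $\zeta_0\in\{-1,1\}^{2m+1}$, and their inverses. Each closed dyadic subcube of $[-1,1]^{2m+1}$ with side $2^{1-j}$ is the image of the whole cube under $j$ successive loads.

Let $\mathsf M$ be a machine which works in stages $j=1,2,\dots$. At stage $j$ it goes through the dyadic subcubes of side $2^{1-j}$. For each of them it decides whether $|\la v,p\ra|\le v_0$ for all $(v_0,v)$ in the subcube and all $p\in P_j$. If so, it performs the $j$ loads of the subcube and then a test. Since two stacks can simulate a Turing machine, we may take $\mathsf M$ to have finitely many states and transitions, each transition being a push or a pop on one of two work stacks, a load, or a test. It is deterministic: if several transitions leave a state, they pop different letters from the same stack. It starts in a state $s_0$ with a marker $\bot$ on top of both work stacks, never looks below these markers, and runs forever. Each stage takes at least one transition.

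The tests among the first $j$ transitions of $\mathsf M$ accept $\widehat{P_j}$. On the other hand, every $p\notin\widehat P$ is rejected by some fixed test of $\mathsf M$, whatever the initial value of $\zeta$. Indeed, if $P\neq\emptyset$, choose by \eqref{hull} a point $(v_0,v)$ of the cube with $\|v\|_P<v_0<|\la v,p\ra|$. By compactness, for large $j$ a subcube containing this point is tested at stage $j$, and all its points reject $p$. If $P=\emptyset$, then $P_j=\emptyset$ for large $j$, and a subcube contained in $\{v_0<0\}$ is tested.

\medskip
{\bf Step 2.} We now write the program. The other three stacks are called $\mathsf C_0,\mathsf C_1,\mathsf E$. The instruction {\sc Step} chooses a transition $\theta:s\to s'$ of $\mathsf M$, pops $s$ from $\mathsf E$, performs $\theta$, and pushes $\theta$ and then $s'$ on $\mathsf E$. The instruction {\sc Undo} chooses $\theta$ and performs the inverse operations in reverse order, omitting tests. Wrong choices cannot be completed, so they do not occur in infinite runs. For $i=0,1$, write $\mathsf C:=\mathsf C_i$ and $\mathsf D:=\mathsf C_{1-i}$, and define the procedure $\mathsf R_i$ as follows.
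\begin{enumerate}
\item Push $\#$ on $\mathsf D$, $\bot$ on both work stacks, and $s_0$ on $\mathsf E$.
\item While $1$ is on top of $\mathsf C$: pop it; call $\mathsf R_{1-i}$; push $1$ on $\mathsf D$; {\sc Step}. Leave this line when $\#$ is on top of $\mathsf C$.
\item While $1$ is on top of $\mathsf D$: {\sc Undo}; pop $1$ from $\mathsf D$; call $\mathsf R_{1-i}$; push $1$ on $\mathsf C$. Leave this line when $\#$ is on top of $\mathsf D$.
\item Pop the four letters of line 1, and return.
\end{enumerate}
A call pushes its line number on $\mathsf E$. A return from $\mathsf R_i$ pops a line number from $\mathsf E$ and resumes $\mathsf R_{1-i}$ after the call on that line. The flow chart of the two procedures is a program.

The \emph{budget} of a call of $\mathsf R_i$ is the number of leading $1$'s on $\mathsf C_i$ when the call starts. We claim that a call with finite budget $n$ gets stuck unless these $1$'s are followed by $\#$. If they are, it performs the first $n$ transitions of $\mathsf M$ in line 2, and returns with the whole memory restored. This follows by induction on $n$. The nested calls have budgets $0,\dots,n-1$ in line 2 and $n-1,\dots,0$ in line 3, in each case followed by the $\#$ of line 1. So they leave the memory unchanged. Hence line 2 simulates $\mathsf M$ correctly, and lines 3 and 4 undo lines 2 and 1. For the same reason, a call with infinite budget stays in line 2 and performs all transitions of $\mathsf M$.

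The canonical run starts $\mathsf R_0$ with the word $111\cdots$ on $\mathsf C_0$. Any test among its first $j$ edges is one of the first $j$ transitions of a correct simulation of $\mathsf M$. This proves (ii).

\medskip
{\bf Step 3.} To prove (i), it suffices by Steps 1 and 2 to show that the budgets in an infinite run cannot be bounded. Suppose that all calls made during the run have budget at most $n$. They all return and restore the memory, so we may regard each of them as one idle step. What remains takes place in copies of the procedures which were not called during the run. We refer to these copies as \emph{old}.

An old copy cannot stay in line 2 forever, since each round increases the budget of the next call. It cannot stay in line 3 forever, since each round decreases this finite budget. So it returns to another old copy, and this happens infinitely often. Let $n_j$ be the number of leading $1$'s on the stack $\mathsf C$ of the $j$-th old copy when it returns. This stack is the stack $\mathsf D$ of the next old copy. Whether that copy resumes in line 2 or in line 3, it reaches a moment in line 3 at which it has just pushed $1$ on its stack $\mathsf C$, while its stack $\mathsf D$ has at least $n_j$ leading $1$'s. It must move all of them to $\mathsf C$ before returning, and if $n_j\ge1$ its next call has budget at least $n_j-1$. Hence $n_j\le n+1$ and $n_{j+1}\ge n_j+1$ for all $j$, a contradiction.

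Finally, to get (iii), replace each node by a directed path of identity edges. Attach the incoming edges to distinct nodes of this path, and the outgoing edges to distinct later nodes. Then lengthen each original edge by two identity edges. This preserves (i) and (ii). \qed

\subsection{Proof of Lemma \ref{lem-path}}
\label{sect-path}

Suppose that for every $\Lambda$ there is a pair $(U^\Lambda,\bar w^\Lambda)$ satisfying \eqref{pseudo} with $d(U^\Lambda_0,\cP)>\kappa$. Along a subsequence, $U^\Lambda_0\to u\notin\cP$, and $\bar w^\Lambda$ converges to a Young measure $(\mu_\tau)_{\tau\ge0}$ on the compact set $\Gamma\cup\{0\}$. By \eqref{pseudo}, $S(U^\Lambda)$ converges locally uniformly to a Lipschitz function $\bar S$ with $\bar S(0)=S(u)$, and for a.e.\ $\tau$,
\begin{equation}
\label{young}
\frac{d\bar S}{d\tau}=\int\big[S(w)-S(\Psi(w))\big]\mu_\tau(dw),\qquad S(\Psi(w))=\bar S(\tau)\ \text{ for $\mu_\tau$-a.e. }w .
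\end{equation}
If $w\in\Gamma$ corresponds to $(e,\lambda,\xi)$, then
\[
S(\Psi(w))=\big(w'(w')^*,q_e(\lambda,\xi)\big),\qquad S(w)-S(\Psi(w))=\big(0,3\partial_\lambda q_e(\lambda,\xi)\big).
\]
The coordinates of $\partial_\lambda q_e$ sum to zero. Therefore $\bar S(\tau)=(u'(u')^*,q(\tau))$ with $|u'|^2+\sum_lq_l(\tau)=|u|^2>0$, and so $\mu_\tau(\{0\})=0$. Note also that $w'(w')^*=u'(u')^*$ implies $|\la v,w'\ra|=|\la v,u'\ra|$. Thus \eqref{young} says the following for a.e.\ $\tau$: the derivative $\dot q(\tau)$ is an average of vectors $3\partial_\lambda q_e(\lambda,\xi)$, over triples which satisfy $q_e(\lambda,\xi)=q(\tau)$ and which accept $u'$ if $e$ is a test. By continuity, $q(\tau)$ is of the form $q_e(\lambda,\xi)$ with $\lambda\in[0,1]$ for every $\tau$.

Let $\sigma(\tau)$ be the first three coordinates of $\iota^{-1}(q(\tau))$. Almost everywhere on the set of times at which $\sigma$ equals a given node, we have $\dot\sigma=0$. But there $\dot\sigma/3$ is a convex combination of the direction vectors of the at most three edges meeting that node, and these vectors are linearly independent. So $\sigma$ is at a node only on a closed null set of times.

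On each component of the complement of this set, $\sigma$ stays in one open edge $e$. By (a) we may write $q(\tau)=q_e(\lambda(\tau),\xi(\tau))$ there, and $\dot q=3\partial_\lambda q_e$. The first three coordinates give $\dot\lambda=3$, and the others then give $\dot\xi=0$. Hence every component, except possibly one containing $0$, has length $\frac13$, and during it $q$ traverses an edge $e$ and the memory changes from $\xi$ to $F_e(\xi)$. A component containing $0$ has length at most $\frac13$. As the remaining times form a null set, the components follow one another without gaps. They define an infinite run which accepts $u'$. By Proposition \ref{prop-program}(i), $u'\in\widehat P$, contradicting $u\notin\cP$. \qed

\section{The case with general convex bodies}
\label{sect-convex}

Let $\pi:\R^N\to\R^n$ denote the projection onto the payoffs of the first $n$ players.

\begin{thm}
\label{thm-main}
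Let $K\subset\R^n$ be compact with nonempty interior, and let $\gamma\in(0,1)$. The following are equivalent.

\noindent(i) $K$ is convex and upper computable.

\noindent(ii) $K=\pi(\V)$ for some polynomial game.

\noindent(iii) $K=\pi(\V)=\pi(\V_0)$ for some determinate polynomial game whose Hamiltonian is locally $\gamma$-H\"older continuous in $z$, uniformly in $t$.

\noindent Moreover, the number of players in (iii) can be chosen to depend only on $n$.
\end{thm}

\begin{rem}
\label{rem-sharp}
(i) The exponent $\gamma=1$ is not possible. We recall the estimate \cite[Proposition 3.2]{BDHPS}: if $dY=-\eta\,dt+Z\,dB$ on $[t_0,t_1]$, with square integrable data and $|\eta|\le C|Z|+\varphi$, then
\begin{equation}
\label{Lp}
\E\Big[\sup_t|Y_t|^{3/2}+\Big(\int|Z_t|^2dt\Big)^{3/4}\Big]\le C'\,\E\Big[|Y_{t_1}|^{3/2}+\Big(\int\varphi_t\,dt\Big)^{3/2}\Big].
\end{equation}
If $H$ is locally Lipschitz in $z$, uniformly in $t$, then its linear growth gives $|H(t,z)-H(t,0)|\le C|z|$. By \eqref{QZ} and \eqref{Lp}, $\V$ is the single point $\int_0^2H(t,0)dt$.

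\noindent(ii) In our games $f_i$ depends on time and on the actions of the other players, and need not be concave in $a_i$. We do not know which sets occur for time independent data, or without additional players.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Clearly (iii) implies (ii). Projection commutes with decreasing intersections of compact sets, so (ii) implies (i) by Proposition \ref{prop-nec}. Now assume (i). Section \ref{sect-circled} produces only symmetric sets. We shall cover $K$ by finitely many symmetric pieces, and use the period $[0,1]$ to pay out their centers.

{\bf Step 1.} Adding rational constants to $f$ translates $\V$ and $\V_0$, so we may translate $K$ by a rational vector. We claim that after such a translation there are $c_1,\dots,c_\ell\in\mathbb Q^n$, with $\ell$ depending only on $n$, such that
\begin{equation}
\label{cover}
K=\bigcup_{j\le\ell}(c_j+K^j),\qquad K^j:=\{u\in\R^n:\ u,\ -u,\ c_j+u,\ c_j-u\in K\}.
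\end{equation}
The claim is invariant under invertible rational linear maps. By John's ellipsoid theorem we may therefore assume, for its proof, that $K$ contains the unit ball and lies in the ball of radius $2n$. Let $\delta:=\frac1{4n}$, and let $(c_j)$ be a rational $\delta$-net of the larger ball. Given $y\in K$, choose $j$ with $|c_j-(1-\delta)y|\le\delta$, and set $u:=y-c_j$. Then $|u|\le\delta+\frac12\le1$, so $\pm u\in K$. Moreover $c_j+u=y\in K$, and
\[
c_j-u=(1-2\delta)y+2\delta\cdot\frac{c_j-(1-\delta)y}{\delta}\in K .
\]
This proves \eqref{cover}.

Let $m:=n+\ell$, let $\mathbf e_1,\dots,\mathbf e_\ell$ be the standard basis of $\CC^\ell$, and set
\[
P:=\bigcup_{j\le\ell}\big\{(u,\vartheta\mathbf e_j):u\in K^j,\ \vartheta\in\CC,\ |\vartheta|=1\big\}\subset\CC^m .
\]
Replacing $K$ by its semialgebraic approximations shows that $P$ is upper computable. Define $G$ on $[1,2]$ by \eqref{G}. On $[0,1]$, let the last $N-n$ real components of $G$ vanish, and let
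\[
\pi G(t,z):=\psi(t,z)\sum_{j\le\ell}|z_{n+j}|^2c_j,\qquad \psi(t,z):=\min\{1,\ 2-2t,\ (R_1+1-|z|)^+\}.
\]
Here $z_{n+j}$ is a complex coordinate of $z\in\CC^M$, and $R_1\ge2+\max_j|c_j|$ is an integer. Then $G$ satisfies the assumptions of Proposition \ref{prop-real}. Its game has $6m+20$ players, and $H=G+\beta(z)z$ has the required regularity.

{\bf Step 2.} We show that $\pi(\V)\subset K$. Fix $v\in\R^n$, and consider the convex function
\[
\Theta(p):=v\cdot\mathrm{Re}(p_1,\dots,p_n)+\sum_{j\le\ell}(v\cdot c_j)^+|p_{n+j}|^2,\qquad p\in\CC^m .
\]
At $e^{\ii\phi}(u,\vartheta\mathbf e_j)$ with $u\in K^j$ and $|\vartheta|=1$, it is at most $|v\cdot u|+(v\cdot c_j)^+$. By the definition of $K^j$, this is at most $\max_{y\in K}v\cdot y$. By convexity the same bound holds on $\widehat P$.

Let $\alpha^\e\in\cE_\e$. On $[0,1]$ the complex coordinate $Y^{\e,n+j}$ is a martingale, so $\E^\e\int_0^1|Z^{\e,n+j}_t|^2dt\le\E^\e|Y_1^{\e,n+j}|^2$. By Lemma \ref{lem-approx} and Theorem \ref{thm-core}(ii),
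\begin{align*}
v\cdot\pi J(\alpha^\e)&=\E^\e\Big[v\cdot\pi Y^\e_1+\int_0^1v\cdot\pi G(t,Z^\e_t)dt\Big]+o(1)\\
&\le\E^\e\big[\Theta((Y^\e_1)')\big]+o(1)\ \le\ \max_{y\in K}v\cdot y+o(1).
\end{align*}
Since $v$ is arbitrary and $K$ is compact and convex, $\pi(\V)\subset K$.

{\bf Step 3.} We show that $c_j+u\in\pi(\V_0)$ for $u\in K^j$. On $[0,1]$ we look for a complex process $d\vartheta=\zeta\,d\tilde B$ with $\vartheta_0=0$ and $|\vartheta_1|=1$, and set
\[
Y^{n+j}:=\vartheta,\quad Z^{n+j}:=\zeta,\qquad \pi Y:=u+(1-|\vartheta|^2)c_j,\quad \pi Z:=-2\,\mathrm{Re}(\bar\vartheta\zeta)c_j .
\]
We keep $Y''=y''$, and let all other components of $Y$ and $Z$ vanish.

On $[0,\frac14]$, take $\zeta=1$ until $|\vartheta|$ reaches $\frac12$, and $\zeta=0$ afterwards. This is a stopped Lipschitz SDE, and $\vartheta_{1/4}\ne0$ a.s.\ by Girsanov's theorem. On $[\frac14,\frac12]$, take
\[
\vartheta_t=\rho_te^{\ii\phi_t},\qquad \rho_t^2=|\vartheta_{1/4}|^2+\kappa^2(t-\tfrac14),\qquad d\phi=\frac\kappa\rho\,d\tilde B,\qquad \kappa:=2\sqrt{1-|\vartheta_{1/4}|^2}.
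\]
Given $\cF_{1/4}$, this is a Lipschitz SDE for $\phi$. It gives $\zeta=\ii\kappa e^{\ii\phi}$ and $|\vartheta_{1/2}|=1$. On $[\frac12,1]$, take $\zeta=0$.

Throughout, $|Z|\le R_1$, so $\psi(t,Z)=1$ whenever $\zeta\ne0$. By It\^o's formula $(Y,Z)$ satisfies the equation in \eqref{exact} on $[0,1]$, and $Y_1'=(u,\vartheta_1\mathbf e_j)\in P$. Theorem \ref{thm-core}(i) continues it to $[1,2]$. Hence $Y_0\in\V_0$, and $\pi Y_0=c_j+u$. By \eqref{cover}, $K\subset\pi(\V_0)\subset\pi(\V)$.
\end{proof}

\section{Rates of convergence and undecidability}
\label{sect-lower}

\subsection{The rate of convergence}

Let $d$ also denote the Hausdorff distance. In a determinate polynomial game, for each integer $R$, the function $\e\mapsto\sup_{t,|z|\le R}d(\HH_\e(t,z),\HH(t,z))$ is semialgebraic, and it tends to zero by compactness. It is therefore bounded by $C\e^\kappa$ for some $\kappa>0$ and all small $\e$. No computable bound survives in the dynamic game.

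\begin{thm}
\label{thm-rate}
Let $\gamma\in(0,1)$. There is a determinate polynomial game with $26$ players, whose Hamiltonian is locally $\gamma$-H\"older continuous in $z$, with the following properties.

\noindent(i) For every computable nonincreasing sequence of positive rationals $\omega_j\to0$,
\[
\lim_{j\to\infty}\frac{d(\V_{1/j},\V)}{\omega_j}=\lim_{j\to\infty}\frac{d(\widetilde\V_{1/j},\V)}{\omega_j}=\infty .
\]
(ii) The number $\max_{y\in\V}y_1=\max_{y\in\V_0}y_1$ is not computable, and $\V$ is not the closure of any computable sequence of points.
\end{thm}

\begin{proof}
Let $(\varphi_i)_{i\ge1}$ be a standard enumeration of the partial computable functions. Set $\rho_j:=2-\sum2^{-i-l}$, where the sum is over those $1\le i,l\le j$ for which the computation of $\varphi_i(l)$ halts within $j$ steps with a value less than $j$. Then $(\rho_j)$ is computable and decreases to some $\rho\ge1$.

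Given $(\omega_j)$, choose $i$ such that $\varphi_i(l)=\min\{j:\omega_j\le4^{-l}\}$ for all $l$. For large $j$, choose $l\ge1$ with $4^{-l}<\omega_j\le4^{1-l}$. Then $j<\varphi_i(l)$, so the pair $(i,l)$ enters the sum only after stage $j$. Therefore
\begin{equation}
\label{slow}
\rho_j-\rho\ge2^{-i-l}\ge2^{-i-1}\sqrt{\omega_j}.
\end{equation}
In particular $\rho$ is not computable, since otherwise we could choose $\omega_j\ge\rho_j-\rho$.

Take the game of Corollary \ref{cor-circled} with $m=1$ and $P_j:=\{|p|\le\rho_j\}$. The largest payoff of player 1, in $\V$ and in $\V_0$, is $\rho$. A computable dense sequence in $\V$ would give lower bounds converging to $\rho$, and together with $(\rho_j)$ these would compute $\rho$. This proves (ii).

For (i), define $(Y,Z)$ on $[1,2]$ by \eqref{spiral} with $p=\rho_j$, and on $[0,1]$ by $Z=0$ and $Y=Y_1$. Then $(Y,Z)=(Y^\eta,Z^\eta)$, where $\eta:=L^2Y+\beta(Z)Z$ on $[1,2)$ and $\eta:=0$ on $[0,1)$. By Proposition \ref{prop-program}(ii), $\eta=H(t,Z)$ as long as $3\tau(t)<j$. At later times,
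\[
|\eta_t-H(t,Z_t)|\le CL^2r\le C\sqrt r\le Ce^{-j/12}.
\]
Hence $Y_0\in\widetilde\V_{1/j}$ for large $j$. For $\alpha_t:=a^*(t,Z_t)$ we have $\Delta(t,Z_t,\alpha_t)=0$ and $|Y_2^{Y_0,Z,\alpha}|\le Ce^{-j/12}$. So by \eqref{lin} also $Y_0\in\V_{1/j}$ for large $j$. Finally $d(Y_0,\V)\ge\rho_j-\rho$, and \eqref{slow} gives (i).
\end{proof}

\subsection{Uniqueness of equilibria}

\begin{thm}
\label{thm-halt}
Fix $\gamma\in(0,1)$. From any Turing machine one can compute a determinate polynomial game with $26$ players, whose Hamiltonian is locally $\gamma$-H\"older continuous in $z$, such that:

\noindent(i) if the machine halts, the game has exactly one Nash equilibrium and $\V=\{0\}$;

\noindent(ii) otherwise, the payoffs of player 1 in $\V_0$, and in $\V$, form the interval $[-1,1]$.

\noindent Consequently, for such games no algorithm decides whether the equilibrium is unique, and no algorithm computes $\max_{y\in\V}y_1$ within $\frac13$.
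\end{thm}

\begin{proof}
Apply Corollary \ref{cor-circled} with $m=1$. Let $P_j$ be empty if the machine halts within $j$ steps, and the closed unit disc otherwise.
\end{proof}

\subsection{The two player case}
\label{sect-two}

In this subsection $X=B$ is nine dimensional. We allow $f$ and a terminal payoff $g$ to depend on $(\cos x_j,\sin x_j)_{j\le9}$, still polynomially and with rational coefficients. The static games now depend on $(t,x,z)$. Formulas \eqref{QZ} and \eqref{lin} remain valid, with $H(t,X_t,Z_t)$ in the first and $Y_2-g(X_2)$ in place of $Y_2$ in the second.

\begin{thm}
\label{thm-two}
From any Turing machine one can compute a determinate two player game of this kind such that $\V$ is a singleton if the machine halts, and $\V_0$ contains the unit circle if it does not.
\end{thm}

\begin{proof}
{\bf Step 1.} We first encode the machine in an ODE. Simulate it by a deterministic two stack machine which, upon halting, idles forever in a state $s_*$. The instruction {\sc Step} of \S\ref{sect-program} acts on the two work stacks and $\mathsf E$ by a partial map $F$ of $[-1,1]^3$, which is affine and injective on one box for each transition. These boxes are pairwise disjoint by determinism. Their images are pairwise disjoint because the transition is recorded on $\mathsf E$. So $F-F^{-1}$ extends to a Lipschitz semialgebraic map $\tilde F$ on $[-1,1]^3$, and the computation $(\zeta_j)$, started from a rational point, satisfies $\zeta_{j+1}-\zeta_{j-1}=\tilde F(\zeta_j)$. Consider
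\[
\dot\zeta=\tfrac12(\sin\tau)^+\tilde F(\zeta'),\qquad \dot\zeta'=\tfrac12(\sin\tau)^-\tilde F(\zeta),\qquad (\zeta,\zeta')(0)=(\zeta_0,\zeta_1).
\]
The two variables move in turn along segments, and $(\zeta,\zeta')(2j\pi)=(\zeta_{2j},\zeta_{2j+1})$. Hence $\xi:=(\zeta,\zeta',\cos\tau,\sin\tau)$ stays in $[-1,1]^8$ and solves $\dot\xi=\Upsilon(\xi)$, with $\Upsilon$ Lipschitz and semialgebraic. Let $\kappa(\xi):=(\sin\tau)^+\kappa_0(\zeta')$, where $\kappa_0$ is Lipschitz and semialgebraic with values in $[0,1]$, equals $1$ if $s_*$ is on top of $\mathsf E$, and equals $0$ if another state is. Then $\kappa(\xi(\cdot))\not\equiv0$ exactly when the machine halts.

{\bf Step 2.} Identify payoffs with complex numbers, so that $z\in\CC^9$. For $t=1+s\in(1,2]$, let $\hat\xi_j$ be the truncation of $s^{-2}\,\mathrm{Im}(e^{-\ii x_j}z_j)$ to $[-1,1]$, and set
\[
G(t,x,z):=s\sum_{j\le8}\big(\Upsilon_j(\hat\xi)-2\hat\xi_j+\tfrac s2\hat\xi_j\big)e^{\ii x_j}+s\,\kappa(\hat\xi)e^{\ii x_9},\qquad g(x):=\sum_{j\le8}\xi_j(0)e^{\ii x_j}.
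\]
For $t\in[0,1)$, let $r_0:=(1-t)^2$ and $L_0:=2(1-t)^{-1/2}$, and set
\[
G(t,x,z):=-\ii L_0z_9\,\chi_0\Big(\frac{|z_9|}{L_0r_0}\Big),\qquad \chi_0(\lambda):=\min\{1,(2-\lambda)^+\}.
\]
With $G(1,\cdot):=0$, the function $G$ is bounded and continuous. By Remark \ref{rem-state} below, there is a determinate two player game with
\[
H(t,x,z)=G(t,x,[z])+(z-[z])\cdot\beta(z),
\]
where $[z]$ truncates each real coordinate to $[-3,3]$ and $\beta$ is bounded. Define
\[
u(t,x):=\mu(t)e^{\ii x_9}+\mathbf 1_{\{t>1\}}\,s^2\sum_{j\le8}\xi_j(-\log s)e^{\ii x_j},
\]
where $\mu$ is a continuous real solution of
\[
\mu(2)=0,\qquad \dot\mu=\frac\mu2-s\,\kappa(\xi(-\log s))\ \text{ on }(1,2),\qquad \dot\mu=\frac\mu2-L_0\mu\,\chi_0\Big(\frac{|\mu|}{L_0r_0}\Big)\ \text{ on }(0,1).
\]
The nonlinear term on $(0,1)$ is bounded by $4(1-t)$, so a solution exists and $|\mu|\le\frac52$. Direct differentiation gives $\partial_tu+\frac12\mathrm{tr}(\partial_{xx}u)+H(t,x,\partial_xu)=0$ and $u(2,\cdot)=g$. Hence $u(0,0)\in\V_0$. Moreover, $\mu(1)>0$ if the machine halts, and $\mu(1)=0$ otherwise.

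{\bf Step 3.} Suppose the machine does not halt. Then $u(1,\cdot)=0$. Join $u(t,X_t)$ on $[1,2]$ to $r_0(t)\exp(\ii\phi+\ii\int_0^tL_0\,dB^9)$ on $[0,1]$. This solves the BSDE with generator $H$, so $e^{\ii\phi}\in\V_0$ for every $\phi$.

Suppose the machine halts. For every $\delta>0$ we then have
\[
|H(t,x,z)-H(t,x,\partial_xu)|\le C_\delta|z-\partial_xu|,\qquad t\in[0,1]\cup[1+\delta,2].
\]
Indeed, $G$ is Lipschitz in $z$ away from $t=1$. For $t<1$ close to $1$, it is bounded and vanishes on a ball of fixed radius around $\partial_xu$, because $\mu(1)>0$ and $L_0r_0\to0$.

Let $y\in\V$. Choose $\eta^\e$ as in \eqref{QZ} with $Y_0^{\eta^\e}=y$, and set $D^\e_t:=Y^{\eta^\e}_t-u(t,X_t)$. By \eqref{Lp} and the linear growth of $H$, the processes $\eta^\e$ are bounded in $\LL^{3/2}$. By \eqref{Lp} on $[1+\delta,2]$, $\|D^\e_{1+\delta}\|_{3/2}\to0$. Conditioning on $\cF_1$ gives $\|D^\e_1\|_{3/2}\le\|D^\e_{1+\delta}\|_{3/2}+C\delta^{1/3}$, so $\|D^\e_1\|_{3/2}\to0$. Then \eqref{Lp} on $[0,1]$ gives $y=u(0,0)$.
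\end{proof}

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop-nec}]
The polynomials $b,f$ are also defined for $t\in[-1,2]$. For $t_0\in[-1,2)$ and $c:=1-t_0/2$, Brownian scaling turns the game on $[t_0,2]$ into the game on $[0,2]$ with data
\begin{equation}
\label{scale}
\sqrt c\,b(t_0+ct,a),\qquad c\,f(t_0+ct,a).
\end{equation}

{\bf Step 1.} Convexity follows by the usual public randomization. Let $y^0,y^1\in\V$ and $\lambda\in(0,1)$. For $t_0=\delta$, the payoffs of \eqref{scale} are within $C\delta$ of $J(\alpha)$, uniformly in $\alpha$. So the game on $[\delta,2]$ has $C\delta$-equilibria $\alpha^0,\alpha^1$ with payoffs within $C\delta$ of $y^0,y^1$. Play a fixed action on $[0,\delta]$. Then play $\alpha^1$ on an event in $\cF_\delta$ of $\PP$-probability $\lambda$, and $\alpha^0$ on its complement. Under any control, the probability of this event is within $C\sqrt\delta$ of $\lambda$. We thus obtain a $C\sqrt\delta$-equilibrium with payoff within $C\sqrt\delta$ of $(1-\lambda)y^0+\lambda y^1$. Hence $\V$ is convex.

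{\bf Step 2.} Fix an integer $C_1$ such that $|Y^\alpha|\le C_1$ and $\E\int_0^2(1+|Z^\alpha_t|^2)dt\le C_1$ for all $\alpha$. Denote
\[
\mathcal L^{z,a}\varphi:=\partial_t\varphi-h(t,z,a)\cdot\partial_y\varphi+\tfrac12z^\top\partial_{yy}\varphi\,z .
\]
A \emph{certificate} is a rational polynomial $\varphi(t,y)$ together with an integer $\kappa\ge1$ such that
\begin{equation}
\label{cert}
\mathcal L^{z,a}\varphi+\kappa\Delta(t,z,a)+1+|z|^2\ge0\qquad\text{for }t\in[0,2],\ |y|\le C_1,\ z\in\R^N,\ a\in A .
\end{equation}
By Tarski's theorem the certificates can be listed. So it suffices to prove that
\begin{equation}
\label{dual}
\V=\big\{y:\ |y|\le C_1,\ \varphi(0,y)\le\varphi(2,0)+C_1\text{ for every certificate}\big\}.
\end{equation}
If $\alpha\in\cE_\e$, It\^o's formula for $\varphi(t,Y^\alpha_t)$ and Lemma \ref{lem-regret}(i) give $\varphi(0,J(\alpha))\le\varphi(2,0)+C_1+C\kappa\sqrt\e$. This proves the inclusion $\subset$.

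{\bf Step 3.} For the opposite inclusion we use a variant of the auxiliary control problem of \cite{FRZ}, regularized in the manner of Krylov \cite{Kry}. Fix $\kappa$, and for $t\in[-1,2]$ set
\[
V(t,y):=\inf_{Z,\alpha}\E\Big[\kappa|Y_2|+\int_t^2\big(\kappa\Delta(s,Z_s,\alpha_s)+\tfrac12|Z_s|^2\big)ds\Big],
\]
where $Y$ is the forward process started from $y$ at time $t$. Clearly $V$ is $\kappa$-Lipschitz in $y$, and the choice $Z=0$ shows that $0\le V(t,y)\le C\kappa(|y|+2-t)$. In particular, nearly optimal $Z$ are bounded in $\LL^2$, and then the scaling \eqref{scale} shows that $V$ is continuous for $t<2$. Use a constant pair $(z,a)$ on $[t,t']$, followed by nearly optimal controls chosen on a fine countable partition of $\R^N$. This gives
\[
V(t,y)\le\E[V(t',Y_{t'})]+\int_t^{t'}\big(\kappa\Delta(s,z,a)+\tfrac12|z|^2\big)ds .
\]

Let $V^\delta(t,y)$ be the average of $V(t-\delta s,y-\delta\tilde y)$ against a smooth probability density in $(s,\tilde y)$ with compact support in $(0,1)\times\R^N$. It is smooth near $[0,2]\times\R^N$. The coefficients do not depend on $y$, and a time shift of at most $\delta$ changes $h$ and $\Delta$ by at most $C\delta(1+|z|)$. Averaging the last inequality, dividing by $t'-t$ and letting $t'\downarrow t$, we obtain
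\[
\mathcal L^{z,a}V^\delta+\kappa\Delta(t,z,a)+\tfrac12|z|^2\ge-C\kappa\delta(1+|z|).
\]
For small $\delta$, the left side of \eqref{cert} with $\varphi=V^\delta$ is therefore at least $\frac14(1+|z|^2)$. So every rational polynomial which is close enough to $V^\delta$ in $C^2([0,2]\times\{|y|\le C_1\})$ is a certificate.

Let $y$ belong to the right side of \eqref{dual}. By polynomial approximation, $V^\delta(0,y)\le V^\delta(2,0)+C_1$, and letting $\delta\to0$ gives $V(0,y)\le C_1$. This holds for every $\kappa$. As $\kappa\to\infty$, nearly optimal controls satisfy the assumptions of Lemma \ref{lem-regret}(ii). Hence $y\in\V$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-real}]
Choose an integer $R$ such that $G(t,z)=0$ when $\max_i|z_i|\ge R$, and let $[\cdot]$ denote coordinatewise truncation to $[-R,R]$. Then $G(t,[z])=G(t,z)$.

{\bf Step 1.} We first find a rational box $A_0$ and a rational polynomial $\Pi(t,u,v)\ge0$ on $[0,2]\times[-R,R]^N\times A_0$ with the following property: for each $(t,u)$, $\Pi(t,u,\cdot)$ has exactly one zero in $A_0$, and the first $N$ coordinates of this zero are $G(t,u)$.

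The graph of $G$ over $[0,2]\times[-R,R]^N$ is compact and semialgebraic. By the finiteness theorem \cite[Theorem 2.7.2]{BCR}, applied over the real algebraic numbers, it has the form $\bigcup_j\bigcap_l\{p_{jl}\ge0\}$ for finitely many polynomials $p_{jl}(t,u,v_1,\dots,v_N)$ with real algebraic coefficients. Replace each irrational coefficient by a new variable, ranging over a rational interval in which it is the only root of its minimal polynomial. Let $\Pi_0$ be the sum of the squares of these minimal polynomials. Let $v_1,\dots,v_N\in[-C,C]$, add variables $v^\pm_{jl}\in[0,C]$, with $C$ a large integer, and set
\[
\Pi:=\Pi_0+\sum_{j,l}\big[(p_{jl}-v^+_{jl}+v^-_{jl})^2+v^+_{jl}v^-_{jl}\big]+\prod_j\sum_lv^-_{jl}.
\]
At a zero of $\Pi$, the coefficients have their correct values, $v^\pm_{jl}$ are the positive and negative parts of $p_{jl}$, and $(t,u,v_1,\dots,v_N)$ lies on the graph. The converse also holds, so $\Pi$ has the required property. This property is decidable, so a suitable pair $(\Pi,A_0)$ can be found by search.

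{\bf Step 2.} Take the indices of the players modulo $N$. Player $i$ chooses $a_i=(u_i,c_i,v^i)\in[-R,R]^2\times A_0$. Let $\hat u:=(c_2,\dots,c_N,c_1)$, and set
\[
b:=\sum_iu_i,\qquad f_i:=-\tfrac12u_i^2-(c_i-u_{i-1})^2-\Pi(t,\hat u,v^i)+\tfrac12c_{i+1}^2+v^{i+1}_i .
\]
Since $N\ge2$, player $i$ controls neither $u_{i-1}$ nor the last two terms. As $\min_v\Pi(t,\hat u,v)=0$ for every $\hat u$, her best reply in the static game is unique: $u_i=[z_i]$, $c_i=u_{i-1}$, and $v^i$ is the zero of $\Pi(t,\hat u,\cdot)$. These conditions determine exactly one action profile. At this profile $\hat u=[z]$, $f_i=G_i(t,[z])$, and $b=\beta(z):=\sum_i[z_i]$.
\end{proof}

\begin{rem}
\label{rem-state}
The same proof works with $u_i,c_i\in[-R,R]^d$ when $B$ is $d$-dimensional, and with $(t,(\cos x_j,\sin x_j)_j)$ in place of $t$. For any integer $R\ge1$ and any continuous semialgebraic $G$, it gives a determinate game with $H=G(t,x,[z])+z\cdot\beta(z)$. Applying it to $G-z\cdot\beta(z)$ with $R=3$, we obtain the Hamiltonian used in \S\ref{sect-two}.
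\end{rem}

\end{document}
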